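\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ki}{k^{(i)}}

\title{\bf The Minimax Risk Beyond the Leading Order for a Backward Heat Problem With Discrete Data and an Unknown Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $\theta=u(\cdot,0)$ in the equation
\[
u_t-a(t)\Delta u=f,\qquad (x,t)\in(0,\pi)^d\times(0,T),
\]
from noisy grid values of the final temperature and of the source. For $d=2$, Minh, Khanh, Tuan and Trong gave a logarithmic upper bound with an unspecified constant. We determine the minimax risk over their classes up to an error smaller than every negative power of the logarithm, in every dimension and for every aspect ratio of the grid. The answer is the value of a Gaussian estimation problem of dimension at most $d$. We compute this value up to a relative error $O((\log n_*)^{-3/2})$, where $n_*$ is the smallest side of the grid. A linear estimator attains the resulting formula, and the exponent $3/2$ is optimal. On thin grids, sources that vanish at the grid points govern the risk, and the earlier bound can fail to hold uniformly. When the noise level varies in space, the second term involves a geometric mean of the variances.
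\end{abstract}

\section{Introduction}

Heat conduction damps high frequencies exponentially, so the recovery of an initial temperature from a later one is severely ill--posed. Under Sobolev assumptions the error decays like a power of the logarithm of the sample size. The corrections to the leading term are logarithmic as well. Hence a rate, or even an exact leading constant, describes the error only coarsely. This paper finds those corrections in the model of Minh, Khanh, Tuan and Trong \cite{MKTT}.

The model is as follows. Let $\Omega=(0,\pi)^d$, $d\ge1$, and let $a$ be a known measurable function with $0<a_1\le a(t)\le a_2$. The temperature satisfies
\begin{equation}\label{pde}
u_t-a(t)\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\theta,\qquad u(\cdot,T)=h .
\end{equation}
The grid consists of the $N=n_1\cdots n_d$ points $\x_j$ with coordinates $\pi(2j_i-1)/(2n_i)$, $1\le j_i\le n_i$. We put $n_*=\min_i n_i$. The observations are
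\begin{equation}\label{data}
g_j(t)=f(\x_j,t)+\vartheta\xi_j(t)\quad(0\le t\le T),\qquad y_j=h(\x_j)+\sigma_j\epsilon_j .
\end{equation}
The standard Brownian motions $\xi_j$ and the standard normal variables $\epsilon_j$ are all independent. We assume $\vartheta\ge0$ and $0\le\sigma_j\le\sigma$, with $\sigma>0$.

For $k\in\mathbb N^d$, write $\phi_k(x)=(2/\pi)^{d/2}\prod_i\sin k_ix_i$, $v_k=\langle v,\phi_k\rangle$, $k^\alpha=\prod_ik_i^{\alpha_i}$ and $\|v\|_\alpha^2=\sum_kk^{2\alpha}v_k^2$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. Given $E,F>0$, $\alpha_i>0$ and $\mu_i>1/2$, set
\[
\Theta=\{\theta:\|\theta\|_\alpha\le E\},\qquad
\mathcal F=\{f:\ t\mapsto f(\cdot,t)\text{ is $\|\cdot\|_\mu$--continuous},\ \|f(\cdot,t)\|_\mu\le F\}.
\]
Our object is the minimax risk
\[
\R=\inf_{\tilde\theta}\ \sup_{\theta\in\Theta,\ f\in\mathcal F}\E\|\tilde\theta-\theta\|^2\qquad(\sigma_j\equiv\sigma),
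\]
where the infimum runs over all estimators. Unequal variances are treated in Theorems \ref{main}(ii) and \ref{hetero}.

Theorem 4.6 of \cite{MKTT} concerns $d=2$, $\mu=\alpha$, $F=E$ and $\alpha_1,\alpha_2>1$, and its proof uses $\theta\in\Theta$. It bounds the risk of a rectangular truncation by
\begin{equation}\label{old}
C_0\big((\log n_1)^{-\alpha_1}+(\log n_2)^{-\alpha_2}\big).
\end{equation}
Related statistical results can be grouped by their precision.
\begin{enumerate}
\item {\bf Rates.} Linear problems are studied by Mair and Ruymgaart \cite{MR} and by Bissantz and Holzmann \cite{BH}. Kirane, Nane and Tuan \cite{KNT1,KNT2} give upper bounds for nonlinear equations with the data \eqref{data}. Wang, Zhang and Zhang \cite{WZZ} treat scattered sensors. Nickl and Titi \cite{NT} prove logarithmic upper and lower bounds for the Navier--Stokes equations.
\item {\bf Leading constants.} This theory begins with Pinsker \cite{P}. Cavalier, Golubev, Lepski and Tsybakov \cite{CGLT} obtain sharp adaptive results for severely ill--posed sequence models.
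\item {\bf Higher terms.} The closest work is that of Golubev and Khas'minskii \cite{GK}. For the heat and Laplace equations observed in white noise, they show that linear estimators are minimax to the second order.
\end{enumerate}
The last two groups do not involve a sampled unknown source. We know of no earlier minimax lower bound for \eqref{pde}--\eqref{data} that accounts for it.

To describe our results, put $A(t)=\int_0^ta$, $A=A(T)$, $s=\min_i\alpha_i$ and $\eta=\max_in_i^{-\mu_i}$. Define $\kappa>0$ and an integer $K$ by
\begin{equation}\label{kappa}
e^{-A\kappa^2}=\max\{N^{-1/2},\eta\},\qquad K=\lfloor\kappa+1/2\rfloor .
\end{equation}
Then $K$ has order $\sqrt{\log n_*}$. Our main result, Theorem \ref{main}, states that
\[
\R=E^2K^{-2s}\,V+O(e^{-cK}),\qquad V=\Psi+O(K^{-3}).
\]
Here $V$ is the value of a Gaussian problem of dimension at most $d$, and $\Psi$ is the explicit quantity \eqref{Psi}. The first relation holds to all orders in $1/K$. The second gives three terms of the risk and shows that a linear estimator is minimax to the third order. At the fourth order a nonlinear rule can do better. We also show that the risk is essentially a step function of $\kappa$, and that for $\alpha_1\neq\alpha_2$ no estimator satisfies \eqref{old} uniformly over the classes and over all grids.

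Several tools are borrowed. The statistics $X_k$ below come from \cite{MKTT}. The saddle point argument in squared coordinates follows \cite{P,DLM}; for deterministic errors in a second ellipsoid, compare \cite{MM}. Without aliasing, $\Psi$ reduces to Pinsker's formula. Two--point priors and the hyperbolic tangent rule are taken from \cite{CS}, and the expansion \eqref{M} is known \cite{GWSV}. Section 5 uses Szeg\H{o}'s factorization of a positive weight \cite{GS}. The main new step is an exact account of the unknown source in the lower bound, covering both its aliasing and its Brownian noise.

Section 2 computes the bias and variance of the discrete Fourier coefficients. Section 3 measures the ill--posedness by a lower bound. The estimator and the main theorem are in Section 4. Section 5 deals with a variable noise level, and Section 6 gives two examples.

\section{Discrete Fourier coefficients and their bias}

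Throughout, $n_*$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend on the fixed parameters of the model, but not on the grid or on $(\theta,f)\in\Theta\times\mathcal F$. Since $n_*^{-\max\mu_i}\le e^{-A\kappa^2}\le n_*^{-1/2}$, we have $K\to\infty$ and $n_*\ge e^{cK^2}$.

We understand \eqref{pde} coefficient by coefficient, so that
\begin{equation}\label{hk}
h_k=e^{-A|k|^2}\Big(\theta_k+\int_0^Te^{A(t)|k|^2}f_k(t)\dd t\Big).
\end{equation}
In particular $\|h\|_\mu<\infty$. As $\mu_i>1/2$, the sine series of $h$ and of $f(\cdot,t)$ converge absolutely, and the point values in \eqref{data} are well defined.

Call $k$ \emph{resolved} if $k_i<n_i$ for all $i$. Every $k$ with $|k|\le2K$ is resolved. For resolved $k$, put
\[
[v]_k=\frac{\pi^d}{N}\sum_jv(\x_j)\phi_k(\x_j),
\]
and use the same notation for vectors of grid values. The aliases of $k$ and their total weight are
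\[
\mathcal A_k=\{r\in\mathbb N^d\setminus\{k\}:\ r_i\equiv\pm k_i \ (\mathrm{mod}\ 2n_i)\text{ for each }i\},\qquad
\eta_k^2=\sum_{r\in\mathcal A_k}r^{-2\mu}.
\]

\begin{lemma}\label{alias}
For resolved $k$, the vectors $(\pi^d/N)^{1/2}(\phi_k(\x_j))_j$ are orthonormal and the sets $\mathcal A_k$ are disjoint. Each $r\in\mathcal A_k$ satisfies $|r|>n_*$, and $\phi_r=\chi_r\phi_k$ on the grid for a sign $\chi_r$. If $\|v\|_\mu<\infty$, then
\[
[v]_k=v_k+\sum_{r\in\mathcal A_k}\chi_rv_r .
\]
Moreover, $c\,k^{-\mu}\eta\le\eta_k\le C\eta$.
\end{lemma}

\begin{proof}
Take first $d=1$ and $1\le k<n$. At the grid points, $\sin((2ln\pm k)x)=\pm(-1)^l\sin kx$. Also $\sum_j\cos(l\x_j)=0$ unless $2n$ divides $l$. Hence $[\phi_k]_k=1$, and $[\phi_r]_k=0$ unless $r\equiv\pm k$. Exactly one alias of $k$ lies in each interval $(ln,(l+1)n)$, $l\ge1$.

Taking products gives the first assertions in any dimension, together with
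\[
\eta_k^2\le\prod_i\Big(1+n_i^{-2\mu_i}\sum_{l\ge1}l^{-2\mu_i}\Big)-1\le C\eta^2 .
\]
For the lower bound, choose $i$ with $n_i^{-\mu_i}=\eta$ and keep only the alias obtained by changing $k_i$ to $2n_i-k_i$.
\end{proof}

Inverting \eqref{hk} with discrete coefficients gives the statistics of \cite{MKTT},
\[
X_k=e^{A|k|^2}[y]_k-\int_0^Te^{A(t)|k|^2}[g(t)]_k\dd t .
\]
Put $H_k(t)=\int_t^Te^{A(t')|k|^2}\dd t'$. The standard deviation and the largest bias of $X_k$ will be described by $\delta_k$ and $b_k$, where
\[
\delta_k^2=\frac{\pi^d}{N}\Big(\sigma^2e^{2A|k|^2}+\vartheta^2\int_0^TH_k(t)^2\dd t\Big),\qquad b_k=F\eta_kH_k(0).
\]
The bounds on $a$ imply, for all $k$,
\begin{equation}\label{H}
c|k|^{-2}\le e^{-A|k|^2}H_k(0)\le C|k|^{-2}.
\end{equation}

Three kinds of indices will matter. Let $I=\{i:\alpha_i=s\}$.
\begin{itemize}
\item The low indices form the set $D=\{k:|k|^2\le(K-1)^2+d-1\}$.
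\item For $i\in I$, the critical index $\ki$ has $K$ in position $i$ and $1$ elsewhere.
\item The index $k^*$ has $K+1$ in one fixed position of $I$ and $1$ elsewhere.
\end{itemize}

\begin{lemma}\label{size}
For $|k|\le2K$,
\[
cN^{-1/2}\le e^{-A|k|^2}\delta_k\le CN^{-1/2},\qquad K^{-C}\eta\le e^{-A|k|^2}b_k\le C\eta .
\]
Consequently $\delta_k+b_k\le e^{-cK}$ for $k\in D$, whereas $\delta_{k^*}+b_{k^*}\ge e^{cK}$.
\end{lemma}

\begin{proof}
The displayed bounds follow from \eqref{H} and Lemma \ref{alias}. By \eqref{kappa}, the ratio of $\delta_k+b_k$ to $e^{A(|k|^2-\kappa^2)}$ lies between $K^{-C}$ and $C$. Since $|\kappa-K|\le1/2$, we have $|k|^2-\kappa^2\le-K+d$ on $D$ and $|k^*|^2-\kappa^2\ge K$.
\end{proof}

The next result bounds the biases of several coefficients jointly. Section 3 will show that its constant is sharp.

\begin{theorem}\label{seq}
For $|k|\le2K$, the variable $X_k$ is Gaussian, with variance at most $\delta_k^2$. If $\sigma_j\equiv\sigma$, these variables are independent and their variances equal $\delta_k^2$. Write $\E X_k=\theta_k+b_k\zeta_k$. For any set $J$ of such indices having a common length $|k|$,
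\[
\Big(\sum_{k\in J}\zeta_k^2\Big)^{1/2}\le1+e^{-cK^2}.
\]
\end{theorem}

\begin{proof}
The claims about the noise follow from the orthonormality in Lemma \ref{alias} and from $\int_0^Te^{A(t)|k|^2}\xi_j(t)\dd t=\int_0^TH_k\dd\xi_j$.

Let $h^\sharp$ be the part of $h$ with frequencies $|r|>n_*$. By \eqref{hk},
\[
\|h^\sharp\|_\mu\le E\sup_{|r|>n_*}r^\mu e^{-A|r|^2}+F\int_0^Te^{-a_1(T-t)n_*^2}\dd t\le Cn_*^{-2}.
\]
The function $v=e^{A|k|^2}h^\sharp-\int_0^Te^{A(t)|k|^2}f(\cdot,t)\dd t$ is the same for all $k\in J$. By \eqref{H}, it satisfies $\|v\|_\mu\le FH_k(0)(1+CK^2n_*^{-2})$. Lemma \ref{alias} and \eqref{hk} give $b_k\zeta_k=\sum_{r\in\mathcal A_k}\chi_rv_r$. By the Cauchy--Schwarz inequality,
\[
F^2H_k(0)^2\zeta_k^2\le\sum_{r\in\mathcal A_k}r^{2\mu}v_r^2 .
\]
Now sum over $k\in J$, using that the sets $\mathcal A_k$ are disjoint.
\end{proof}

\section{The ill--posedness on the grid and a lower bound}

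Besides amplifying noise, the discrete problem fails to have a unique solution. A source that vanishes on the grid can imitate a mode of the initial temperature exactly.

\begin{lemma}\label{hidden}
For $|k|\le2K$ there is a time--independent source $\psi_k$ with the following properties. It has frequencies in $\{k\}\cup\mathcal A_k$, it vanishes on the grid, and $\|\psi_k\|_\mu\le F(1+e^{-cK^2})$. The pairs $(\theta,f)=(0,\psi_k)$ and $(b_k\phi_k,0)$ have the same final temperature on the grid.
\end{lemma}

\begin{proof}
Put $\psi=\phi_k-\eta_k^{-2}\sum_{r\in\mathcal A_k}\chi_rr^{-2\mu}\phi_r$. It vanishes on the grid by Lemma \ref{alias}, and $\|\psi\|_\mu^2=k^{2\mu}+\eta_k^{-2}$. On the grid, the final temperature of $(0,\psi)$ equals
\[
\Big(e^{-A|k|^2}H_k(0)-\eta_k^{-2}\sum_{r\in\mathcal A_k}r^{-2\mu}e^{-A|r|^2}H_r(0)\Big)\phi_k=(1-\omega)e^{-A|k|^2}H_k(0)\phi_k ,
\]
where $0\le\omega\le CK^2n_*^{-2}$ by \eqref{H}. Take $\psi_k=F\eta_k\psi/(1-\omega)$. The norm bound follows from $\eta_kk^\mu\le K^C\eta\le e^{-cK^2}$.
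\end{proof}

We now define the finite dimensional problem to which everything reduces. Set
\[
U=EK^{-s},\qquad\rho=\Big(\frac K{K+1}\Big)^{2s},\qquad\tau=\frac{\delta_{\ki}}U,\qquad B_i=\frac{b_{\ki}}U .
\]
The number $\tau$ does not depend on $i\in I$. In the reduced problem one observes
\begin{equation}\label{red}
Y_i=w_i+B_iz_i+\tau Z_i,\qquad i\in I,
\end{equation}
where the $Z_i$ are independent standard normal variables and $w,z\in\mathbb R^I$ are unknown. The \emph{cost} of a rule $\hat w=\hat w(Y)$ is
\[
\E|\hat w-w|^2+\rho(1-|w|^2).
\]
The second summand represents the error from the part of $\theta$ above the critical frequencies. Let $V(\lambda)$ be the minimax cost over $|w|\le1$, $|z|\le\lambda$, and put $V=V(1)$.

The choice $w=0$ and the rule $\hat w=0$ show that $\rho\le V\le1$. Randomization does not reduce the cost, by Jensen's inequality. Projecting onto the unit ball, we may also assume $|\hat w|\le1$.

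\begin{lemma}\label{cont}
For $\lambda,\omega>0$ we have $V((1+\omega)\lambda)\le V(\lambda)+4\omega$.
\end{lemma}

\begin{proof}
Divide $Y$ by $1+\omega$ and add independent Gaussian noise to restore the variance $\tau^2$. This produces \eqref{red} with parameters $(w',z')=(w,z)/(1+\omega)$. Apply a rule for the radius $\lambda$ with $|\hat w|\le1$. Then $|\hat w-w|^2\le|\hat w-w'|^2+4\omega$ and $1-|w|^2\le1-|w'|^2$.
\end{proof}

\begin{theorem}\label{lower}
We have $\R\ge U^2V-e^{-cK}$.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of admissible pairs.} Let $J$ consist of $k^*$ and the critical indices. Let $\omega=e^{-c'K}$, with $c'>0$ small. For $|w|\le1$, $|z|\le1-\omega$ and a sign $e_*$, put
\[
\theta=U\sum_{i\in I}w_i\phi_{\ki}+e_*U\sqrt{\rho(1-|w|^2)}\,\phi_{k^*}.
\]
Then $\|\theta\|_\alpha=E$. Set $z_{\ki}=z_i$. Set $z_{k^*}=-\theta_{k^*}/b_{k^*}$ if $b_{k^*}\ge\delta_{k^*}$, and $z_{k^*}=0$ otherwise. Write $m_k=\theta_k+b_kz_k$ for $k\in J$. Lemma \ref{size} gives
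\begin{equation}\label{star}
|z_{k^*}|\le e^{-cK},\qquad|m_{k^*}|/\delta_{k^*}\le e^{-cK}.
\end{equation}
Choose the source
\[
f(\cdot,t)=\sum_{k\in J}z_k\psi_k-\sum_{k\in J}m_kq_k(t)\phi_k,\qquad q_k(t)=\frac{\pi^d\vartheta^2}{N\delta_k^2}\int_0^tH_k(t')\dd t' .
\]
The $\psi_k$ have disjoint sets of frequencies. Hence the first sum has $\|\cdot\|_\mu$--norm at most $F(1+e^{-cK^2})(1-\omega+e^{-cK})$. Further, $|q_k|\le Ce^{-A|k|^2}$ and $|m_k|\le E+b_k$. So the second sum has norm at most $K^C(e^{-AK^2}+\eta)\le e^{-cK^2}$. Thus $f\in\mathcal F$ if $c'$ is small.

\emph{Step 2: sufficiency.} Integration by parts gives $\int_0^Te^{A(t)|k|^2}\int_0^tH_k\dd t'\dd t=\int_0^TH_k^2\dd t$. Using Lemma \ref{hidden} and \eqref{hk}, we obtain
\[
\E g_j(t)=-\sum_{k\in J}m_kq_k(t)\phi_k(\x_j),\qquad
\E y_j=\sum_{k\in J}m_k\frac{\pi^d\sigma^2e^{A|k|^2}}{N\delta_k^2}\phi_k(\x_j).
\]
Comparing with the definition of $X_k$, we see that each observation $O$, whether $y_j$ or $g_j(t)$, satisfies
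\[
\E O=\sum_{k\in J}m_k\,\delta_k^{-2}\,\mathrm{Cov}(O,X_k).
\]
By linearity, $\E X_k=m_k$ for $k\in J$. The residuals $O-\sum_{k\in J}X_k\delta_k^{-2}\mathrm{Cov}(O,X_k)$ therefore form a centered Gaussian family. This family is independent of $(X_k)_{k\in J}$, and its law does not depend on $(w,z,e_*)$. So on our family of pairs, any estimator is a randomized function of the independent variables $X_k\sim\mathcal N(m_k,\delta_k^2)$, $k\in J$.

\emph{Step 3: the risk.} We may assume $\|\tilde\theta\|\le E$, so that the loss is at most $4E^2$. By \eqref{star}, the law of $X_{k^*}$ is within $e^{-cK}$ of $\mathcal N(0,\delta_{k^*}^2)$ in total variation. Replacing it by the latter changes the risk by at most $4E^2e^{-cK}$.

After this replacement the data do not depend on $e_*$. Averaged over $e_*$, the squared error at $k^*$ is then at least $U^2\rho(1-|w|^2)$. The variables $X_{\ki}/U$ follow \eqref{red}, and $(\tilde\theta_{\ki}/U)_{i\in I}$ is a randomized rule for that problem. Hence $\R\ge U^2V(1-\omega)-4E^2e^{-cK}$. Lemma \ref{cont} finishes the proof.
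\end{proof}

\section{Estimators and the expansion of the risk}

Let $\mathcal B$ be the set of pairs $(w,z)$ with nonnegative coordinates and $|w|,|z|\le1$. Define
\begin{equation}\label{Psi}
\nu_i=\frac{(w_i-B_iz_i)_+^2}{\tau^2},\qquad
\Psi=\max_{(w,z)\in\mathcal B}\Big\{\rho(1-|w|^2)+\sum_{i\in I}\frac{w_i^2}{1+\nu_i}\Big\}.
\end{equation}
Fix a maximizer $(w,z)$. Our estimator keeps the low coefficients and shrinks the critical ones:
\begin{equation}\label{est}
\hat\theta=\sum_{k\in D}X_k\phi_k+\sum_{i\in I}\gamma_iX_{\ki}\phi_{\ki},\qquad
\gamma_i=\frac{w_i(w_i-B_iz_i)_+}{\tau^2+(w_i-B_iz_i)_+^2}.
\end{equation}
Its analysis needs three lemmas. The first shows that no other index is critical.

\begin{lemma}\label{tail}
If $k\notin D$ and $k$ is not critical, then $k^\alpha\ge(K+1)^s$.
\end{lemma}

\begin{proof}
This is clear if $\prod k_i\ge K+1$, so let $\prod k_i\le K$. Suppose two coordinates exceed $1$. Then the coordinates exceeding $1$ are each at most $K/2$, and their sum is at most $K$. This gives $|k|^2\le K^2/2+d$, so $k\in D$, a contradiction. Thus only one coordinate $k_i$ exceeds $1$. Since $k\notin D$, it equals $K$. Since $k$ is not critical, $\alpha_i>s$. Hence $K^{\alpha_i}\ge(K+1)^s$ for large $K$.
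\end{proof}

\begin{lemma}\label{linear}
The weights in \eqref{est} lie in $[0,1)$. The rule $\hat w_i=\gamma_iY_i$ has cost at most $\Psi$ whenever $|w|,|z|\le1$.
\end{lemma}

\begin{proof}
For $\beta\in[0,\infty)^I$ and $(w,z)\in\mathcal B$, put
\[
L(\beta;w,z)=\rho(1-|w|^2)+\sum_i\Big[\big((1-\beta_i)w_i+\beta_iB_iz_i\big)^2+\beta_i^2\tau^2\Big].
\]
This is strictly convex in $\beta$. Its minimum over $\beta\ge0$ is the expression in braces in \eqref{Psi}, and the minimizer is given by the formula for $\gamma_i$ in \eqref{est}.

For $\beta\in[0,1]^I$, the function $L$ is concave in the variables $(w_i^2,z_i^2)_{i\in I}$, because the geometric mean is concave. These variables range over a compact convex set. By the minimax theorem for continuous convex--concave functions, $L$ has a saddle point $(\beta^\circ;w^\circ,z^\circ)$ on $[0,1]^I\times\mathcal B$.

Suppose $\beta_i^\circ=1$. Then $L(\beta^\circ;\cdot)$ decreases strictly in $w_i$, so $w_i^\circ=0$. This forces $\beta_i^\circ=0$, a contradiction. Hence all $\beta_i^\circ<1$, and by convexity $\beta^\circ$ minimizes $L(\cdot;w^\circ,z^\circ)$ over all $\beta\ge0$. It follows that
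\[
\max_{\mathcal B}L(\beta^\circ;\cdot)=L(\beta^\circ;w^\circ,z^\circ)\le\Psi .
\]
At the maximizer used in \eqref{est}, we get $\Psi=\min_\beta L(\beta;w,z)\le L(\beta^\circ;w,z)\le\Psi$. So $\beta^\circ=\gamma$. Finally, the cost of the linear rule at arbitrary $(w,z)$ is at most the value of $L(\gamma;\cdot)$ at $(|w_i|,|z_i|)_{i\in I}$.
\end{proof}

For a uniform random sign $e$ and an independent standard normal $Z$, the posterior mean of $e$ given $Y=\sqrt\nu\,e+Z$ is $\tanh(\sqrt\nu\,Y)$. We call $\nu$ the signal--to--noise ratio. The Bayes risk is
\[
M(\nu)=1-\E\tanh^2(\nu+\sqrt\nu Z)\ \ge\ 1-\nu-\nu^2 .
\]
On the whole real line, $\tanh^2x=x^2-\frac23x^4+\frac{17}{45}x^6+O(x^8)$. The second, fourth and sixth moments of $\nu+\sqrt\nu Z$ are $\nu+\nu^2$, $3\nu^2+6\nu^3+\nu^4$ and $15\nu^3+O(\nu^4)$. So for $0\le\nu\le1$,
\begin{equation}\label{M}
M(\nu)=\frac1{1+\nu}-\frac23\nu^3+O(\nu^4).
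\end{equation}

\begin{lemma}\label{two}
For every $(w,z)\in\mathcal B$,
\begin{equation}\label{twopt}
V\ge\rho(1-|w|^2)+\sum_{i\in I}w_i^2M(\nu_i).
\end{equation}
At a maximizer in \eqref{Psi} we have $\nu_i\le\rho^{-1}-1\le C/K$. Consequently $\Psi-CK^{-3}\le V\le\Psi$.
\end{lemma}

\begin{proof}
Take independent uniform signs $e_i$, and use the parameters $e_iw_i$ and $-e_i\min\{z_i,w_i/B_i\}$ in \eqref{red}. Then $Y_i/\tau=\sqrt{\nu_i}\,e_i+Z_i$. The Bayes cost is the right side of \eqref{twopt}.

If $\nu_i>\rho^{-1}-1$, then $w_i>0$, and replacing $w_i$ by $0$ increases the expression in \eqref{Psi}. This cannot happen at a maximizer. The last assertion follows from \eqref{M}, \eqref{twopt} and Lemma \ref{linear}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $d\ge1$, $\alpha_i>0$ and $\mu_i>1/2$. There are $c,C>0$ such that \emph{(i)} and \emph{(ii)} hold for every grid with $n_*\ge C$.
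\begin{enumerate}
\item[(i)] The minimax risk satisfies
\[
\big|\R-E^2K^{-2s}V\big|\le e^{-cK}.
\]
\item[(ii)] With $\Psi$ from \eqref{Psi} and the linear estimator $\hat\theta$ from \eqref{est},
\[
E^2K^{-2s}\big(\Psi-CK^{-3}\big)\le\R\le\sup_{\Theta\times\mathcal F}\E\|\hat\theta-\theta\|^2\le E^2K^{-2s}\Psi+e^{-cK}.
\]
The last inequality holds for arbitrary $\sigma_j\le\sigma$. Hence the same bounds hold for the minimax risk when the $\sigma_j\in[0,\sigma]$ are unknown and are included in the supremum.
\item[(iii)] The exponent $3$ cannot be increased. If $I$ has one element and all $\mu_i>d/2$, then there is a sequence of grids with $n_1=\dots=n_d\to\infty$ along which
\[
\R\le E^2K^{-2s}\big(\Psi-cK^{-3}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Y_i=X_{\ki}/U$ and $w_i=\theta_{\ki}/U$, so that $|w|\le1$. To a rule $\hat w$ we associate the estimator
\[
\tilde\theta=\sum_{k\in D}X_k\phi_k+U\sum_{i\in I}\hat w_i(Y)\phi_{\ki}.
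\]
The set $D$ has $O(K^d)$ elements. By Lemma \ref{size} and Theorem \ref{seq}, it contributes at most $e^{-cK}$ to the risk. By Lemma \ref{tail}, the omitted coefficients contribute at most $(K+1)^{-2s}E^2(1-|w|^2)$. Therefore
\begin{equation}\label{split}
\E\|\tilde\theta-\theta\|^2\le U^2\big(\E|\hat w-w|^2+\rho(1-|w|^2)\big)+e^{-cK}.
\end{equation}

(i) By Theorem \ref{seq}, $Y$ follows \eqref{red} with $|z|\le1+e^{-cK^2}$. Optimizing over $\hat w$ in \eqref{split} and using Lemma \ref{cont} gives $\R\le U^2V+e^{-cK}$. Theorem \ref{lower} is the reverse bound.

(ii) The first inequality follows from (i) and Lemma \ref{two}. For the last, take $\hat w_i=\gamma_iY_i$. For any $\sigma_j\le\sigma$, Theorem \ref{seq} gives $\mathrm{Var}\,Y_i\le\tau^2$ and $\E Y_i=w_i+B_iz_i$ with $|z|\le1+e^{-cK^2}$. The cost of this rule depends only on these means and variances. By the proof of Lemma \ref{linear}, it is at most $(1+e^{-cK^2})^2\Psi$. Now use \eqref{split} and $\Psi\le1$.

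(iii) Start from a large integer $K$. On a grid of side $n$, the quantity $U^2/\delta_{\ki}^2$ equals $n^d$ times a grid--independent number of order $K^{-2s}e^{-2AK^2}$. Choose the largest $n$ for which this quantity is at most $(1-\rho)/4$. Since $\mu_i>d/2$, the maximum in \eqref{kappa} is $N^{-1/2}$. Thus $\kappa^2=K^2+O(\log K)$, and $K$ is indeed the integer attached to this grid. Moreover,
\[
\nu:=\tau^{-2}\sim\frac s{2K},\qquad B_i\le C\eta N^{1/2}\tau\le e^{-cK^2}.
\]

Consider the rule $\hat w=\tanh(\nu Y)$. When $z=0$, its cost is
\[
\rho+(1-\rho)w^2+\E\big[\tanh^2(\nu w+\sqrt\nu Z)-2w\tanh(\nu w+\sqrt\nu Z)\big].
\]
We have $|\tanh'|,|\tanh''|\le1$ and $|(\tanh^2)''|\le2$. So on $[-1,1]$ the second derivative of the cost is at least $2(1-\rho)-8\nu\ge0$. The cost is even in $w$. Its maximum is therefore attained at $w=\pm1$, where it equals $M(\nu)$.

Allowing $|z|\le1$ changes the cost by at most $4\nu B_i$. Thus $V\le M(\nu)+4\nu B_i$. On the other hand, $(w,z)=(1,0)$ gives $\Psi\ge1/(1+\nu)$. By \eqref{M}, $\Psi-V\ge cK^{-3}$, and (i) completes the proof.
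\end{proof}

\begin{corollary}\label{steps}
Uniformly over the grids, $\R=E^2\kappa^{-2s}(1+O(1/\kappa))$ and
\[
\big|\R-E^2\lceil\kappa\rceil^{-2s}\big|\le K^Ce^{-cK|\kappa-K|}.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem \ref{main}(i) and $\rho\le V\le1$. For the second we also use Lemma \ref{size}.

If $\kappa>K$, then $U(\tau+B_i)\le Ce^{-AK(\kappa-K)}$. The rule $\hat w=Y$ gives $\rho\le V\le\rho+d\tau^2+\max_iB_i^2$, and $U^2\rho=E^2\lceil\kappa\rceil^{-2s}$.

If $\kappa\le K$, fix $i\in I$. Then $\ell:=\tau+B_i\ge K^{-C}e^{AK(K-\kappa)}$, and it suffices to show $1-V\le8\ell^{-2}$. This is trivial for $\ell\le2$. For $\ell>2$, either $B_i\ge1$ or $\tau\ge\ell/2$. The choice $w_i=z_i=1$ then has $\nu_i\le4\ell^{-2}$, and \eqref{twopt} gives $V\ge1-2\nu_i$.
\end{proof}

Thus the risk equals the step function $E^2\lceil\kappa\rceil^{-2s}$ to all orders whenever $|\kappa-K|\ge(\log K)^2/K$. Theorem \ref{main} describes the passage from one step to the next.

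\medskip
\noindent{\bf Remark.} The estimator \eqref{est} uses the parameters of the classes. Its dependence on $\mu$ cannot be removed, even at the leading order. Suppose $\eta\ge N^{-1/2}$, so that $b_{k^*}\ge e^{cK}$, and put $U_*=E(K+1)^{-s}$. By Lemma \ref{hidden}, the admissible pairs
\[
\big(U_*\phi_{k^*},\,-2U_*b_{k^*}^{-1}\psi_{k^*}\big)\qquad\text{and}\qquad\big(-U_*\phi_{k^*},\,0\big)
\]
give the data the same law. The two risks of any estimator add up to at least $2U_*^2\sim2\R$. An estimator with maximal risk $(1+o(1))\R$ therefore has maximal risk at least $(1-o(1))\R$ already for $f=0$. It cannot be asymptotically minimax for another class of sources whose value $\kappa'$ in \eqref{kappa} satisfies $\liminf\kappa'/\kappa>1$.

\section{Noise with a variable level}

Theorem \ref{main}(ii) treats unequal variances in the worst case. We now find the second term for a given profile. Let $\sigma_j=\varsigma(\x_j)$, where $\varsigma$ is known, continuous and positive on $\overline\Omega$, and denote the minimax risk by $\R_\varsigma$. Section 2 applies with $\sigma=\max\varsigma$.

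For $S>0$, put $\gamma=\min\{1-\sqrt\rho,\,(1+S)^{-1}\}$. Differentiation gives
\begin{equation}\label{Psi0}
\Psi_0(S):=\max_{0\le\lambda\le1}\Big\{\rho(1-\lambda)+\frac{\lambda S}{S+\lambda}\Big\}=(1-\gamma)^2+\gamma^2S,
\end{equation}
with maximizer $\lambda=\min\{1,S(\rho^{-1/2}-1)\}$. Since $(1-\gamma)^2\ge\rho$ and $\Psi_0\le1$, we have $\gamma^2S\le1-\rho$.

For $i\in I$, write $x=(x_i,x')$ and $\Phi(x')=\prod_{l\ne i}\sqrt{2/\pi}\sin x_l$. Define
\[
G_i(x')=\exp\Big(\frac1\pi\int_0^\pi\log\varsigma^2(x)\dd x_i\Big),\qquad
\bar\sigma_i^{-2}=\int_{(0,\pi)^{d-1}}\frac{\Phi(x')^2}{G_i(x')}\dd x' .
\]
So $\bar\sigma_i^2$ is a geometric mean of the variances in the direction of oscillation, followed by a weighted harmonic mean in the other directions. For $d=1$ it equals $G_1$.

\begin{lemma}\label{szego}
For each $\omega>0$ there is $C_\omega$ such that, for large $n_*$ and $i\in I$, there are sine polynomials $P_i,Q_i$ with the following properties.
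\begin{enumerate}
\item[(a)] Their coefficients are bounded by $C_\omega$, and their indices satisfy $|k-\ki|\le C_\omega$.
\item[(b)] Both have coefficient $1$ at $\ki$. The other indices satisfy $k_i\ge K$ for $P_i$ and $k_i<K$ for $Q_i$.
\item[(c)] $\displaystyle\frac{\pi^d}N\sum_j\sigma_j^2P_i(\x_j)^2\le(1+\omega)\bar\sigma_i^2$ \ and \ $\displaystyle\frac{\pi^d}N\sum_j\sigma_j^{-2}Q_i(\x_j)^2\le(1+\omega)\bar\sigma_i^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\log\varsigma^2$ evenly and periodically in $x_i$. Its Fej\'er means converge uniformly. They have the form $\log G_i+2\,\mathrm{Re}\,\Gamma$, where $\Gamma=\sum_{l\ge1}\Gamma_l(x')e^{\mathrm ilx_i}$ is a finite sum with real continuous $\Gamma_l$. So we can make $G_i|e^\Gamma|^2/\varsigma^2$ uniformly as close to $1$ as we wish. Put
\[
p=\bar\sigma_i^2\,\Phi\,e^{-\Gamma}/G_i,\qquad q=\Phi\,e^{\overline\Gamma}.
\]
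Then $\pi^{-1}\int_\Omega\varsigma^2|p|^2$ and $\pi^{-1}\int_\Omega\varsigma^{-2}|q|^2$ are as close as we wish to $\bar\sigma_i^2$ and $\bar\sigma_i^{-2}$.

Expand $p$ and $q$ in products of $e^{\mathrm ilx_i}$ with sines in $x'$. The coefficients are real. Only $l\ge0$ occurs in $p$, and only $l\le0$ in $q$. The part of $q$ with $l=0$ is $\Phi$. That of $p$ is $\bar\sigma_i^2\Phi/G_i$, whose inner product with $\Phi$ is $1$. Replace $p$ and $q$ by long partial sums, chosen independently of the grid, and set
\[
P_i=\sqrt{2/\pi}\ \mathrm{Im}(e^{\mathrm iKx_i}p),\qquad Q_i=\sqrt{2/\pi}\ \mathrm{Im}(e^{\mathrm iKx_i}q).
\]
This gives (a) and (b). We have $\pi P_i^2=|p|^2-\mathrm{Re}(e^{2\mathrm iKx_i}p^2)$, and likewise for $Q_i$. By the Riemann--Lebesgue lemma, the oscillating terms contribute $o(1)$ to the weighted integrals. The sums in (c) differ from these integrals by $o(1)$, since $P_i,Q_i$ are bounded, their gradients are $O(K)$, and $K/n_*\to0$.
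\end{proof}

\begin{theorem}\label{hetero}
Let $n_*\to\infty$ with $\eta\le N^{-1/2-c_0}$ for a fixed $c_0>0$. Then
\[
\R_\varsigma=E^2K^{-2s}\big(\Psi_0(S)+o(1/K)\big),\qquad S=\sum_{i\in I}\tau_i^2,\qquad\tau_i^2=\frac{\pi^d\,\bar\sigma_i^2\,e^{2A(K^2+d-1)}}{NU^2}.
\]
\end{theorem}

\begin{proof}
Fix $\omega\in(0,1)$ and take $P_i,Q_i$ from Lemma \ref{szego}.

\emph{Upper bound.} Use the estimator $\sum_{k\in D}X_k\phi_k+\gamma\sum_{i\in I}\tilde X_i\phi_{\ki}$, where
\[
\tilde X_i=\sum_k(P_i)_k\,e^{-A(|k|^2-|\ki|^2)}X_k .
\]
The noise from $y$ in $\tilde X_i$ is $e^{A|\ki|^2}\frac{\pi^d}N\sum_j\sigma_j\epsilon_jP_i(\x_j)$. By \eqref{H}, the Brownian part has variance $O(K^{-4})U^2\tau_i^2$. Hence $\mathrm{Var}\,\tilde X_i\le(1+2\omega)U^2\tau_i^2$ for large $n_*$.

Let $U\ell$ be the Euclidean norm of the coefficients of $\theta$ at the noncritical indices that occur in some $P_i$ with $k_i=K$. These indices lie outside $D$ and satisfy $k^\alpha\ge(2K)^s$. The terms of $\tilde X_i$ with $k_i>K$ carry a factor $e^{-cK}$. By Lemma \ref{size}, Theorem \ref{seq} and the assumption on $\eta$, the aliasing bias is at most $e^{-cK^2}U\tau_i$. With $w_i=\theta_{\ki}/U$, we obtain
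\[
|\E\tilde X_i/U-w_i|\le C_\omega\ell+e^{-cK}(1+\tau_i),
\]
after enlarging $C_\omega$. Argue as for \eqref{split}, using $\gamma\tau_i\le1$. The risk divided by $U^2$ is at most
\[
(1-\gamma)^2|w|^2+C_\omega\gamma\ell+(1+2\omega)\gamma^2S+\ell^2+\rho\big(1-|w|^2-4^s\ell^2\big)+e^{-cK}.
\]
Since $4^s\rho-1\ge c$ and $\gamma=O(1/K)$, the terms containing $\ell$ add up to at most $C_\omega K^{-2}$. By \eqref{Psi0}, the total is at most $\Psi_0(S)+2\omega(1-\rho)+C_\omega K^{-2}$.

\emph{Lower bound.} Let $\lambda$ be the maximizer in \eqref{Psi0}. Put $\nu=\lambda/S=O(1/K)$ and $w_i=\sqrt\nu\,\tau_i$, so that $|w|^2=\lambda$. Take $f=0$ and, with independent uniform signs $e_i,e_*$,
\[
\theta=U\sum_{i\in I}e_iw_i\sum_k(Q_i)_k\,e^{A(|k|^2-|\ki|^2)}\phi_k+e_*U\sqrt{\rho(1-\lambda)}\,\phi_{k^*}.
\]
By (a) and (b), the noncritical coefficients of the double sum are $O(e^{-cK})$. So $\theta\in\Theta$ after division by $1+e^{-cK}$.

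Before this division, the $i$th summand produces the final temperature $Ue_iw_ie^{-A|\ki|^2}Q_i$. By (c), even if all other signs are revealed, $e_i$ is observed with signal--to--noise ratio at most $(1+\omega)\nu$. The ratio for $e_*$ is at most $CNe^{-2A|k^*|^2}\le e^{-cK}$. Add the Bayes risks at the critical indices and at $k^*$, and use $M(\nu)\ge1-\nu-\nu^2$. This gives
\[
U^{-2}\R_\varsigma\ge\lambda\big(1-(1+\omega)\nu\big)+\rho(1-\lambda)-CK^{-2}\ge\Psi_0(S)-C\omega K^{-1}-CK^{-2}.
\]
Since $\omega$ is arbitrary, the theorem follows.
\end{proof}

\section{Examples}

Both examples use the setting of \cite{MKTT}: $d=2$, $\mu=\alpha$, $F=E$ and $\alpha_1,\alpha_2>1$.

\medskip
\noindent\textit{Example 1 (square grids).} Let $n_1=n_2=n$. Then $\kappa=\sqrt{\log n/A}$ and $B_i/\tau\le Cn^{1-s}$. The function $x\mapsto(1+x_+^2)^{-1}$ is Lipschitz, so replacing the $B_i$ by zero changes $\Psi$ by $O(n^{1-s})$. By concavity in $w_i^2$, the maximum in \eqref{Psi} is then attained with equal $w_i$. Theorem \ref{main} becomes
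\[
\R=E^2K^{-2s}\big(\Psi_0(|I|\tau^2)+O((\log n)^{-3/2})\big),
\]
with $\Psi_0$ given in closed form by \eqref{Psi0}.

The estimator of \cite{MKTT} discards all indices with $k_i>\sqrt{\omega_i\log n/(4A)}$, where $0<\omega_i<2$. Test it on the first discarded mode in a direction $i\in I$. This shows that its maximal risk is at least $(1+o(1))(4/\omega_i)^s\,\R$, a loss of more than the factor $2^s$.

\medskip
\noindent\textit{Example 2 (thin grids).} Let $\alpha_1<\alpha_2$ and $n_1\ge n_2^{2\alpha_2}$. Then $I=\{1\}$, $\kappa^2=\alpha_2\log n_2/A$ and $\tau/B_1\le K^Cn_2^{-1/2}$. The choice $w=\min\{1,B_1\}$, $z=1$ in \eqref{twopt} gives the first inequality in
\[
\rho+(1-\rho)\min\{1,B_1^2\}\le V\le\Psi\le\rho+(1-\rho)\min\{1,(B_1+\tau)^2\}.
\]
The last one holds because $\nu_1\le1$ at a maximizer. Here the risk is explicit to all orders:
\[
\R=E^2(K+1)^{-2\alpha_1}+(1-\rho)\min\big\{E^2K^{-2\alpha_1},\,b_{(K,1)}^2\big\}+O(e^{-cK}).
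\]
The noise levels do not appear in the main terms.

In particular, $\R\sim E^2\big(A/(\alpha_2\log n_2)\big)^{\alpha_1}$. If $\log n_1/\log n_2\to\infty$, this is of larger order than \eqref{old}. So no estimator satisfies \eqref{old} on all grids with a constant that is uniform over the classes.

The regularity hypotheses of \cite[Theorem 4.6]{MKTT} do not exclude the pairs used in Theorem \ref{lower} when $a$ is continuous. Indeed, for each such pair $\theta$ is a sine polynomial, and $|f_r(t)|+|r|^2|u_r(t)|=O(r^{-2\alpha})$ uniformly in $t$. This gives $f\in C([0,T];C^1(\overline\Omega))$, $h\in C^1(\overline\Omega)$ and $u\in C^1([0,T];L^2)\cap C([0,T];H^2)$.

\section{Conclusion}

Up to an exponentially small error in $K$, the backward problem with a sampled source reduces to the estimation of at most $d$ Fourier coefficients under Gaussian noise and a bounded bias. The reduction gives three terms of the minimax risk on every sufficiently fine grid, together with a linear estimator that attains them. It also shows that this estimator can be improved at the next order. We have not found a closed form for $V$ in general, and for a prescribed variance profile our result stops at the second term. All results are asymptotic, and no simulations are reported.

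\end{document}
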